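\documentclass[11pt]{article}

\usepackage{enumerate,amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{THM}{Theorem}[section]
\newtheorem{LEM}[THM]{Lemma}
\newtheorem{PROP}[THM]{Proposition}
\theoremstyle{definition}
\newtheorem{DEF}[THM]{Definition}
\newtheorem{EX}[THM]{Example}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\phi}{\varphi}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\VNN}{\mathcal{VNN}}
\newcommand{\Hom}{\mathrm{Hom}}
\newcommand{\Ext}{\mathrm{Ext}^1}
\newcommand{\id}{\mathrm{id}}

\title{Universal approximation in the coalgebraic model:\\An ADE classification}
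\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Ma\v sulovi\'c proved that continuous coalgebra homomorphisms can be approximated by equivariant
  networks with one hidden layer, provided that the output coalgebra has a left inverse. We replace this
  hypothesis by a weaker one, the existence of a left inverse relative to a quiver of symmetries.
  The original hypothesis is the case of a single vertex. We then determine exactly for which underlying
  graphs universal approximation survives. It holds with the original networks, for every non-polynomial
  continuous activation, if and only if all components of the graph have type $A$. It holds for shallow
  networks with one fixed vector activation if and only if all components have type $A$, $D$ or $E$.
  For every other graph it fails for all locally Lipschitz architectures, of any depth. The main step is
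  a Weierstrass theorem for Dynkin quivers: polynomial equivariant maps between any two real
  representations are dense in the continuous ones.

  \medskip

  \noindent
  \textbf{Key Words and Phrases:} categorical deep learning, coalgebra, universal approximation,
  quiver representation, Dynkin diagram
\end{abstract}

\section{Introduction}

Categorical deep learning \cite{CDL} extends equivariance from groups to operations that cannot be undone,
such as restricting a signal, pooling it, or forgetting a part of it. A basic test of such a theory is a
universal approximation theorem (UAT): each continuous equivariant map should be a locally uniform limit of
networks which are themselves exactly equivariant.

For finite groups this is achieved by averaging \cite{Yarotsky,Ravanbakhsh}; see \cite{Pacini} for restricted
hidden layers and \cite{Maruyama26} for groups acting on posets. Ma\v sulovi\'c \cite[Theorem~4.6]{Masulovic}
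identified a coalgebraic condition under which averaging still works. If the input is an $(E,\delta)$-comodule
and the output has a linear left $(E,\delta)$-inverse, then equivariant vector neural networks with one hidden
layer are universal, for any non-polynomial continuous activation. Maruyama's general density theorem for
category-equivariant networks \cite{Maruyama25} assumes a natural linear retraction of the same kind.
For non-invertible symmetries this is a strong assumption, since it says that the output is an injective module.
If the symmetry is a single linear map between two feature spaces, that map has to be surjective on the output side.

In this paper we weaken the assumption and find out exactly how far the weakening can go.
We use nonlinear equivariant maps between representations of quivers, which Nijholt, Rink and Schwenker
\cite{NRS} studied in network dynamics. The answer is the list of graphs in Gabriel's theorem \cite{Gabriel}.
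To our knowledge this list has not appeared before in connection with equivariant approximation.

In Section~\ref{sec.coalg} we show that the setting of \cite{Masulovic} is that of modules over a finite monoid,
and define left inverses relative to a quiver. A quiver with one vertex gives back the hypothesis
of~\cite{Masulovic}. Examples show that larger quivers admit many more outputs.

Section~\ref{sec.operators} prepares a substitute for averaging, namely approximation operators which commute
with the symmetries of the \emph{input}. In Section~\ref{sec.dynkin} we construct such operators for every real
representation of a Dynkin quiver. This gives our first main result, Theorem~\ref{thm.dynkin}: over a Dynkin
quiver, polynomial equivariant maps are dense in the continuous ones, with no condition on input or output.

Section~\ref{sec.UAT} contains the resulting UAT, Theorem~\ref{thm.main}. The conclusion of \cite{Masulovic},
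with the same networks and activations, extends from $A_1$ to graphs whose components have type $A$, and to no
other graph. With one fixed vector activation, shallow networks are universal for types $A$, $D$ and $E$.
For every remaining graph there is a continuous equivariant map that cannot be approximated by
locally Lipschitz equivariant maps, even at a single point.

\section{Coalgebras and Quivers}
\label{sec.coalg}

Vector spaces are real and, apart from spaces of continuous functions and operators, finite-dimensional.
A finite monoid $M$ gives the comonad $E(V)=V^M$ with $\delta(\psi)(g)(h)=\psi(hg)$. Its linear comodules are the
\emph{$M$-modules}, that is, the linear left actions of $M$, and coalgebra homomorphisms are the equivariant maps.
The functors allowed in \cite[Section~4]{Masulovic} turn out to be of nearly this form.

\begin{PROP}\label{prop.functor}
  Let $E$ be an endofunctor of the category of finite-dimensional normed spaces and continuous maps which takes
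  linear maps to linear maps and is linear and continuous on hom-sets. Let $\delta:E\Rightarrow EE$ be natural.
  Then there is a finite set $S$ with a binary operation such that, up to natural linear isomorphism,
  $E(V)=V^S$ and $\delta(\psi)(s)(t)=\psi(t\cdot s)$.
\end{PROP}
\begin{proof}
  Put $A=E(\RR)$. By additivity $E(\RR^n)=A^n$, and $E$ preserves the coordinate projections. So every identity
  between continuous functions holds for the induced operations on $A$. In particular $A$ is a commutative unital
  algebra. Each element has roots of all odd orders, so $A$ has no nonzero nilpotents. Each $1+x^2$ is invertible,
  so $A$ has no factor $\mathbb C$. Hence $A=\RR^S$. The map $E(f)$ is pointwise application of $f$ when $f$ is
  polynomial, and by continuity for all $f$.

  The $(s,t)$-component of $\delta$ is a natural map $V^S\to V$. For $V=\RR^S$, its value at the tuple of basis
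  vectors is fixed by every continuous self-map fixing the basis, so it is a basis vector $\be_r$.
  By naturality the component is evaluation at $r$. Put $t\cdot s=r$.
\end{proof}

Consequently, the linear $(E,\delta)$-comodules are the modules over the finite monoid with generators $S$ and
relations $ts=t\cdot s$.

A \emph{quiver} $Q$ is a finite directed graph, here always without oriented cycles. A \emph{representation} $X$
consists of a vector space $X_i$ for each vertex and a linear map $X_a:X_i\to X_j$ for each arrow $a:i\to j$.
An \emph{equivariant family} $f:X\to Y$ consists of continuous maps $f_i:X_i\to Y_i$ with $f_jX_a=Y_af_i$
(compare \cite{NRS}). The linear families are the \emph{morphisms}. The next definition is an instance of the
standard notion of relative injectivity.

\begin{DEF}
  A \emph{pattern} $D$ of shape $Q$ in a finite monoid $M$ assigns an idempotent $e_i$ to each vertex and an
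  element $m_a\in e_jMe_i$ to each arrow $a:i\to j$. An $M$-module $W$ then yields a representation $W_D$ with
  spaces $e_iW$ and maps $m_a$. Let $E_D(W)$ be the space of families of functions $\psi_i:e_iM\to e_iW$ such that
  $$
    \psi_j(m_an)=m_a\psi_i(n)\qquad(a:i\to j,\ n\in e_iM),
  $$
  with the action $(g\psi)_i(n)=\psi_i(ng)$. Define $\beta_D:W\to E_D(W)$ by $\beta_D(w)_i(n)=nw$.
  A \emph{left $D$-inverse} of $W$ is a linear equivariant $\gamma:E_D(W)\to W$ with $\gamma\beta_D=\id_W$.
\end{DEF}

\begin{EX}\label{ex.point}
  Let $Q$ be one vertex, carrying the idempotent $1$. Then $E_D(W)=W^M$, and a left $D$-inverse is a linear left
  $(E,\delta)$-inverse in the sense of \cite{Masulovic}. As $W^M$ is an injective $\RR M$-module, it exists exactly
  when $W$ is injective.

  In \cite{Masulovic} the output $(W,\beta)$ need not be a comodule, but this adds no generality. Let $M$ be the
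  monoid obtained from Proposition~\ref{prop.functor}, and let $W_0$ be the largest stable subspace of $W$ on which
  the relations of $M$ hold. Every homomorphism from a comodule to $W$ has values in $W_0$. This applies to the
  composite of the restriction $W_0^M\to W^S$ with a left $(E,\delta)$-inverse of $\beta$, which is therefore a left
  $D$-inverse of $W_0$.
\end{EX}

\begin{EX}\label{ex.paths}
  Let $M_Q$ consist of the paths of $Q$, including the trivial paths $e_i$, together with $0$ and $1$.
  Paths that cannot be concatenated have product $0$. A representation $X$ gives the module
  $\widehat X=\bigoplus_iX_i$, on which $0$ acts as zero. The equivariant maps $\widehat X\to\widehat Y$ are the
  products of equivariant families with $f_i(0)=0$.

  For the pattern $m_a=a$, \emph{every} $\widehat Y$ has the left $D$-inverse
  $\gamma(\psi)=(\psi_i(e_i)-\psi_i(0))_i$. Indeed, for a path $p$ from $i$ to $j$, the vector $\gamma(p\psi)$ is
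  concentrated at $j$, where it equals $\psi_j(p)-\psi_j(0)=p(\psi_i(e_i)-\psi_i(0))$.
  In contrast, a left $(E,\delta)$-inverse forces all $Y_a$ to be surjective, because
  $a:e_i\widehat Y^{M_Q}\to e_j\widehat Y^{M_Q}$ is surjective and this property passes to retracts.
\end{EX}

\begin{EX}\label{ex.cyclic}
  Let the finite monoid $M$ be generated by one element $t$. Each module is a sum of an injective module, on which
  $t$ is invertible, and of blocks $\RR^s$ with $t(w_0,\dots,w_{s-1})=(w_1,\dots,w_{s-1},0)$. For such a block take
  the pattern $1\to2$ with $e_1=e_2=1$ and $m_a=t^s$. Then $\psi_2(t^s)=0$, so $\gamma(\psi)=(\psi_2(t^l)_0)_{l<s}$ is a
  left $D$-inverse. Taking disjoint unions, we see that every $M$-module has a left inverse relative to a pattern
  whose components have types $A_1$ and $A_2$.
\end{EX}

\begin{LEM}\label{lem.sym}
  Let $V,W$ be $M$-modules and let $\gamma$ be a left $D$-inverse of $W$. For an equivariant family
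  $f:V_D\to W_D$, the map
  $$
    \Phi(f)(x)=\gamma\big((f_i(nx))_{i,\,n\in e_iM}\big)
  $$
  is $M$-equivariant. The restrictions of a continuous equivariant $\phi:V\to W$ to the spaces $e_iV$ form an
  equivariant family $f$ with $\Phi(f)=\phi$.
\end{LEM}
\begin{proof}
  The argument of $\gamma$ lies in $E_D(W)$ because $f_j(m_anx)=m_af_i(nx)$. Replacing $x$ by $gx$ acts on it by $g$.
  For the restrictions of $\phi$ it equals $\beta_D(\phi(x))$.
\end{proof}

\section{Natural Operators}
\label{sec.operators}

Let $C(V)$ be the space of continuous real functions on $V$ with locally uniform convergence, and write
$q^*f=f\circ q$. An \emph{operator} is a continuous linear map between such spaces. It is \emph{polynomial} if its
range is a finite-dimensional space of polynomials, and \emph{admissible} if it takes polynomials to polynomials.
The operator $S\otimes T$ on $C(V\oplus V')$ applies $S$ in the first variable and $T$ in the second.

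Limits of operators are limits of nets, uniform on compact subsets of $C(V)$. Addition is continuous in this
topology, as are composing and tensoring with a fixed operator. For tensoring, observe that the slices
$f(\cdot,y)$ form a compact set when $f$ and $y$ range over compact sets.

We need three facts about a single space. Given a finite set $\calH$ of linear hyperplanes in $V$ and a point $z$,
let $h_z$ be the product of fixed equations of those members of $\calH$ that do not contain $z$.

\begin{LEM}\label{lem.nodal}
  Let $K_1\subseteq\dots\subseteq K_r=V$ be subspaces and let $N\ge1$. The identity of $C(V)$ is a limit of
  operators
  $$
    Gf=\sum_{z\in Z}f(z)g_z,\qquad Z\subseteq V\text{ finite},
  $$
  such that $g_z$ is a polynomial divisible by $h_z^N$, $G1=1$, and $G$ preserves each subspace $C(V/K_j)$.
\end{LEM}
\begin{proof}
  Let $L$ be compact, and for each $z\in V$ let $O_z$ be an open neighborhood of $z$ on which $h_z\ne0$.
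  We prove that there is a finite partition of unity $(\chi_z)_{z\in Z}$ on $L$, with supports in the $O_z$, for
  which the $g_z$ can be chosen with $g_z/h_z^N$ arbitrarily close to $\chi_z/h_z^N$ on $L$.
  The lemma follows by taking small $O_z$, since compact subsets of $C(V)$ are equicontinuous and pointwise bounded.
  We use induction on $r$, starting with the trivial case $r=0$, $V=0$.

  Put $\bar V=V/K_1$. Call an intersection of members of $\calH$ a flat, $V$ included. Choose a finite set
  $\bar\calH$ of hyperplanes in $\bar V$ such that the image of each flat is an intersection of members of $\bar\calH$.
  For $y\in\bar V$ choose a finite subset $Z_y$ of the fiber over $y$ which meets every flat that meets the fiber,
  and such that the $O_z$, $z\in Z_y$, cover the part of $L$ over $y$. They also cover the part of $L$ over an open
  neighborhood $\bar O_y$ of $y$ on which $\bar h_y\ne0$.

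  A common complex zero of the $h_z$, $z\in Z_y$, lies in the complexification of a flat that misses $Z_y$.
  The image of this flat misses $y$, so $\bar h_y$ vanishes on it. By the Nullstellensatz,
  $$
    \bar h_y^{N'}=\sum_{z\in Z_y}a_zh_z^N
  $$
  with real polynomials $a_z$. Only finitely many ideals occur, so one $N'$ serves for all $y$.

  The induction hypothesis for $\bar\calH$, $N'$, the $\bar O_y$ and the image of $L$ gives $\bar\chi_y$ and
  $\bar g_y=\bar h_y^{N'}\bar b_y$. On $L$ write $\bar\chi_y=\sum_{z\in Z_y}\chi_z$ with $\chi_z\ge0$ supported in $O_z$.
  Choose polynomials $b_z$ close on $L$ to the continuous functions $\chi_z/(\bar h_y^{N'}h_z^N)$. Then
  $c_y=\bar b_y-\sum_{z\in Z_y}b_zh_z^N$ is as small on $L$ as we wish. The polynomials
  $$
    g_z=h_z^N(\bar h_y^{N'}b_z+c_ya_z),\qquad z\in Z_y,
  $$
  approximate as required, and $\sum_{z\in Z_y}g_z=\bar g_y$. Thus $G$ restricts to $\bar G$ on $C(\bar V)$,
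  which gives the remaining properties.
\end{proof}

Since $g_z$ vanishes on each flat that misses $z$, these operators preserve the ideal of functions vanishing on any
given flat. The next lemma uses the classical passage from a ball to a sphere, see~\cite{Xu}.

\begin{LEM}\label{lem.sphere}
  For every $N$, the identity of $C(V)$ is a limit of polynomial operators which fix the polynomials of degree at most
  $N$ and preserve, for each direction $w$ and each $c$, the functions that are polynomials of degree less than $c$ on
  all lines parallel to $w$.
\end{LEM}
\begin{proof}
  Regard functions on a large Euclidean ball of radius $R$ as functions on the sphere of radius $R$ in $V\oplus\RR$
  that are even in the last coordinate. Let $T_\nu$ have the normalized kernel
  $(R^2+\langle\omega,\omega'\rangle)^\nu$, and let $P$ be the orthogonal projection onto polynomials of degree at most
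  $N$ on the sphere. The operators $P+T_\nu(1-P)$ are uniformly bounded, converge strongly to the identity in the
  supremum norm, and commute with the orthogonal group. They take even functions to even polynomials, that is, to
  polynomials on $V$. The condition along $w$ says that the Fourier components of order at least $c$ vanish for the
  rotations of the plane $\RR w\oplus\RR$. It is therefore preserved on the ball. A polynomial satisfying it on the
  ball satisfies it everywhere.
\end{proof}

The idea behind the third lemma, recovering a function from averages of its differences, goes back to
de Bruijn \cite{deBruijn}.

\begin{LEM}\label{lem.diff}
  Let $q:\RR^m\to V$ be a linear surjection with all $q\be_i\ne0$. Let $c_i\ge0$ be integers, $D_i=\partial_{q\be_i}^{c_i}$ and
  $D=\prod_iD_i$. There is an admissible operator $r:C(\RR^m)\to C(V)$ which kills every function that is a polynomial
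  of degree less than $c_i$ in some $x_i$, and satisfies $Drq^*h=Dh$ for all polynomials $h$.
\end{LEM}
\begin{proof}
  Below, $i$ ranges over the indices with $c_i\ge1$. Choose a test function $\eta_i$ having the same moments of order
  less than $c_i$ as the Dirac measure $\delta_0$. The measures $\mu_i^0=\delta_0-\eta_i$ and
  $\mu_i^1=(-1)^{c_i}\eta_i^{(c_i)}$ annihilate polynomials of degree less than $c_i$. Let $J_i$ be $c_i$-fold integration
  along $q\be_i$ from a complementary hyperplane, and let $s$ be a linear section of $q$. Put
  $$
    rf=\sum_{\varepsilon}\Big(\prod_{\varepsilon_i=1}J_i\Big)
       \Big[y\mapsto\int f\Big(sy+\sum_it_i\be_i\Big)\prod_id\mu_i^{\varepsilon_i}(t_i)\Big],
  $$
  where each $\varepsilon_i$ is $0$ or $1$. This operator is admissible and kills the stated functions. Let
  $M_ih(y)=\int h(y+tq\be_i)\eta_i(t)\,dt$. For $f=q^*h$ the bracket is
  $\prod_{\varepsilon_i=0}(1-M_i)\prod_{\varepsilon_i=1}D_iM_i\,h$. The operators $D_i$ and $M_j$ all commute and
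  $D_iJ_i=1$, so $Drq^*h=D\prod_i((1-M_i)+M_i)h=Dh$.
\end{proof}

\begin{DEF}
  A \emph{natural operator} on a representation $X$ is a family of operators $T_i$ on $C(X_i)$ with
  $T_iX_a^*=X_a^*T_j$ for all $a:i\to j$. We call $X$ \emph{approximable} if the identity is a limit of natural
  operators with polynomial components.
\end{DEF}

\begin{LEM}\label{lem.sums}
  Approximability is preserved by direct sums, and by extension by zero from a full subquiver. If $X$ is
  approximable, then for every $Y$ each equivariant family $X\to Y$ is a locally uniform limit of polynomial ones.
\end{LEM}
\begin{proof}
  For sums use $T\otimes T'$, letting first $T'$ and then $T$ tend to the identity. For extension by zero let $P$ be the
  natural operator $f\mapsto f(0)$ and use $P+(1-P)T(1-P)$. Finally, applying $T_i$ to each coordinate of $f_i$ takes an
  equivariant family to an equivariant family.
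\end{proof}

We shall build natural operators one vertex at a time. This requires control over the component at the vertex
where the next arrow is attached.

\begin{DEF}
  Let $u$ be a vertex and let $\calB$ be a unital algebra of operators on $C(X_u)$. A \emph{lifting} of $\calB$ to $X$ is a
  map given at each vertex by a finite sum $\Lambda(B)_i=\sum_lR_{il}BS_{il}$, with fixed operators $R_{il},S_{il}$, such
  that $\Lambda(B)$ is natural and $\Lambda(B)_u=B$ for all $B\in\calB$. It is \emph{admissible} if all $R_{il}$ are.
  An operator on $C(X_u)$ is \emph{realizable} if it is the $u$-component of a natural polynomial operator.
\end{DEF}

If $\calB$ has an admissible lifting, then all its polynomial members are realizable. Sums of realizable operators are
realizable, and tensor products of realizable operators are realizable on the direct sum.

Let $\Pi_l\subset C(\RR)$ consist of the polynomials of degree less than $l$, and let $C_0=\{f:f(0)=0\}$.
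For fixed $k\ge1$ we define complementary admissible projections $p_0,\dots,p_k$ on $C(\RR)$. For $a<k$, let $p_af$ be the
term of degree $a$ in the polynomial from $\Pi_k$ that interpolates $f$ at $0,\dots,k-1$, and let $p_kf$ be the remainder.
Thus $p_0f=f(0)$. We use three algebras, each defined by the subspaces that its members preserve:
$$
  \begin{array}{lll}
    \text{algebra} & \text{invariant subspaces} & \text{partial order on }\{0,\dots,k\}\\ \hline
    \calT_k & C_0,\Pi_1,\dots,\Pi_k & 1\prec\dots\prec k,\ \ 0\text{ isolated}\\
    \calA_k & \Pi_1,\dots,\Pi_k     & 0\prec1\prec\dots\prec k\\
    \calC   & C_0                   & 1\prec0\quad(k=1)
  \end{array}
$$
Each consists of the $B$ with $p_bBp_a=0$ unless $b\preceq a$. Note that $\calT_{k+1}\subseteq\calT_k$.

For algebras $\calB_1,\dots,\calB_m$ from this list, put $p_\ba=p_{a_1}\otimes\dots\otimes p_{a_m}$, and let
$\calB_1\boxtimes\dots\boxtimes\calB_m$ consist of the operators on $C(\RR^m)$ with $p_\bb Bp_\ba=0$ unless
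$\bb\preceq\ba$ in the product order. In each such algebra the identity is a limit of polynomial operators, namely
$\sum_\ba p_\ba Gp_\ba$ with $G$ from Lemma~\ref{lem.nodal}.

\begin{EX}\label{ex.thin}
  Call $X$ \emph{thin} if its spaces are $0$ or $\RR$ and all maps between nonzero spaces are identities.
  At any vertex with $X_u=\RR$, the algebra $\calT_1$ has an admissible lifting: use $B$ on each $C(\RR)$ and the scalar
  $(B1)(0)$ on each $C(0)$. Lifting polynomial operators close to the identity shows that $X$ is approximable.
\end{EX}

Let $\one$ be the thin representation with $\RR$ at every vertex. When $X_u=\RR$, we call $X$ \emph{anchored} if some
morphism $\one\to X$ is nonzero at $u$, and \emph{coanchored} if some morphism $X\to\one$ is nonzero at $u$.

\begin{LEM}\label{lem.lift}
  The following constructions of liftings are possible, and they preserve admissibility.
  \begin{enumerate}[(i)]
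    \item If $X$ is anchored, a lifting of $\calT_k$ yields one of $\calA_k$.
    \item If $X$ is coanchored, a lifting of $\calT_1$ yields one of $\calC$.
    \item Liftings of $\calB_i$ to representations $Y_i$ yield a lifting of $\calB_1\boxtimes\dots\boxtimes\calB_m$ to $\bigoplus_iY_i$.
  \end{enumerate}
\end{LEM}
\begin{proof}
  (i) Let $w:\one\to X$ have $w_u=1$. For $B\in\calA_k$ we have $(1-p_0)B\in\calT_k$, and $p_0B$ lifts to the operators
  sending $f$ to the constant $(Bw_i^*f)(0)$.

  (ii) Let $\xi:X\to\one$ have $\xi_u=1$. For $B\in\calC$ we have $B(1-p_0)\in\calT_1$, and $Bp_0$ lifts to
  $f\mapsto f(0)\,\xi_i^*(B1)$.

  (iii) Tensor the fixed operators in the given liftings. The resulting formula has the required properties on tensor
  products of members of the $\calB_i$, hence on their closed span. Every $B$ is a limit of operators $BG$. Approximating
  each $Bg_z$ by a polynomial, we see that $B$ is a limit of sums of product operators. Applying
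  $B\mapsto\sum_{\bb\preceq\ba}p_\bb Bp_\ba$ shows that the closed span is the whole algebra.
\end{proof}

For the rest of the section, $v$ is a leaf of $Q$ with neighbor $u$, and $X'$ is the restriction of $X$ to $Q-v$.
The arrow at $v$ carries either an injection $\iota:X_v\to X_u$ or a surjection $q:X_u\to X_v$. An operator on $C(X_u)$
is \emph{compatible} if it preserves $\ker\iota^*$, respectively $q^*C(X_v)$. It then induces an operator on $C(X_v)$.

\begin{LEM}\label{lem.step}
  Suppose that $X'$ is approximable, that $\calB$ has a lifting to $X'$ at $u$, and that the identity is a limit of compatible
  realizable members of $\calB$. Then $X$ is approximable.
\end{LEM}
\begin{proof}
  Let $B$ be such a member, realized by $R$, and put $S=\Lambda(B)+1-\Lambda(1)$. For a natural polynomial operator $T$
  on $X'$, the operator $R+T(S-R)$ is natural and polynomial, and its $u$-component is $B$. So it extends to $X$ by the
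  operator that $B$ induces at $v$. That operator is $B$ composed with fixed linear substitutions, so it is polynomial and
  tends to $1$ with $B$. Now $R+T(S-R)\to S$ as $T\to1$, and $S\to1$ as $B\to1$.
\end{proof}

Let $X_u=\RR^m$ and $\calB=\calB_1\boxtimes\dots\boxtimes\calB_m$. The subspaces
$$
  F_\ba=\operatorname{im}\sum_{\bb\preceq\ba}p_\bb,\qquad F^\bb=\ker\sum_{\ba\succeq\bb}p_\ba
$$
are invariant under $\calB$. Given $\bb$, let $J$ be the set of those $i$ for which $b_i\ne0$ or $\calB_i$ is some $\calA_k$.
For $i\in J$ put $c_i=0$ if $\calB_i=\calC$, and $c_i=b_i$ otherwise. Then $F^\bb$ is spanned by the functions that vanish on
$x_i=0$ for some $i\notin J$, and the functions that are polynomials of degree less than $c_i$ in $x_i$ for some $i\in J$.

\begin{LEM}\label{lem.transfer}
  Suppose that $\calB$ has a lifting to $X'$ at $u$, and consider one of the following situations.
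  \begin{enumerate}[(i)]
    \item The arrow carries $\iota$. We put $H_\ba=\iota^*F_\ba$, and we are given operators $s_\ba:C(X_v)\to F_\ba$
      (``sections'') with $\iota^*s_\ba=1$ on $H_\ba$.
    \item The arrow carries $q$, and all $q\be_i\ne0$. We let $H_\bb$ be the closure of the space of polynomials $h$ for
      which $\prod_{i\in J}\partial_{q\be_i}^{c_i}h$ vanishes on $q(\RR^J)$.
  \end{enumerate}
  Then the algebra $\calB'$ of operators on $C(X_v)$ that preserve all these spaces $H$ has a lifting to $X$.
  It is admissible if the given lifting and sections are. If, in addition, $X'$ is approximable and the identity is a limit of
  polynomial members of $\calB'$, then $X$ is approximable.
\end{LEM}
\begin{proof}
  Let $B_0\in\calB$ and $B'\in\calB'$. In (i) put
  $$
    B=B_0+\sum_\ba s_\ba(B'\iota^*-\iota^*B_0)p_\ba.
  $$
  Then $B\in\calB$. The operator in parentheses maps $F_\ba$ into $H_\ba$, so $\iota^*B=B'\iota^*$.

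  In (ii) define $r_\bb$ by restricting to $\RR^J$, applying Lemma~\ref{lem.diff} to $\RR^J\to q(\RR^J)$, and pulling back
  along a linear projection of $X_v$ onto $q(\RR^J)$. It kills $F^\bb$. Checking on polynomials, we find that
  $q^*H_\bb\subseteq F^\bb$ and that $1-r_\bb q^*$ has values in $H_\bb$. Put
  \begin{equation}\label{eq.out}
    B=B_0+\sum_\bb p_\bb(q^*B'-B_0q^*)r_\bb.
  \end{equation}
  Then $B\in\calB$. Since $p_\bb(q^*B'-B_0q^*)$ kills $H_\bb$, we get $Bq^*=q^*B'$.

  In both cases the choice $B_0=0$, followed by the given lifting, yields a lifting of $\calB'$. For the last assertion let
  $B_0$ and $B'$ be polynomial and tend to $1$. Then $B$ is polynomial, compatible and tends to $1$, so Lemma~\ref{lem.step} applies.
\end{proof}

\section{Dynkin Quivers}
\label{sec.dynkin}

A quiver is \emph{Dynkin} if its underlying graph is $A_n$, $D_n$, $E_6$, $E_7$ or $E_8$. We use the following standard
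facts, which hold over any field; see \cite{Gabriel} and \cite[Chapter~VIII]{ARS}.
\begin{enumerate}[(R1)]
  \item $\Hom(X,Y)$ and $\Ext(X,Y)$ are the kernel and cokernel of the map
    $\bigoplus_i\Hom(X_i,Y_i)\to\bigoplus_{a:i\to j}\Hom(X_i,Y_j)$ given by $f\mapsto(Y_af_i-f_jX_a)_a$.
    Hence restriction to a subquiver is surjective on $\Ext$, and
    $\langle X,Y\rangle=\dim\Hom(X,Y)-\dim\Ext(X,Y)$ depends only on the dimension vectors.
  \item For a Dynkin quiver, dimension vectors give a bijection between indecomposable representations and positive roots.
    Indecomposables have no self-extensions. A representation without self-extensions has a Zariski open isomorphism class.
  \item If $X,Y$ are indecomposable representations of a Dynkin quiver and $\Ext(X,Y)\ne0$, then $\Hom(X,Y)=0$ and $\Ext(Y,X)=0$.
\end{enumerate}

We take indecomposables apart by deleting a leaf, as in Ringel's work on radiation modules and on the highest
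root \cite{Ringel12,Ringel16}. Let $v$ be the end of a shortest arm in type $D_n$, and of a longest arm in type $E_n$.
Let $u$ be its neighbor. For $Q$ of type $D_n,E_6,E_7,E_8$, the quiver $Q-v$ has type $A_{n-1},D_5,E_6,E_7$ respectively,
and in the last three cases $u$ is again a leaf of the chosen kind. Every root of $Q-v$ has coefficient at most $1$ at $u$.
Every root of $Q$ has coefficient at most $1$ at $v$, except for the highest root of $E_8$. That root has $6$ at the branch
vertex and $(3)$, $(4,2)$, $(5,4,3,2)$ along the arms.

Let $X$ be indecomposable and not simple, with $X_v\ne0$. The arrow at $v$ carries an injection $\iota$ or a surjection $q$,
for otherwise a simple summand would split off. No summand of $X'$ vanishes at $u$. So $X'=Y_1\oplus\dots\oplus Y_m$, with each
$Y_i$ indecomposable and equal to $\RR$ at $u$. After rescaling the coordinates of $X_u=\RR^m$, there are four cases:
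\begin{center}
  \begin{tabular}{ll}
    \emph{diagonal:} $\iota(t)=(t,\dots,t)$; & \emph{plane:} $m=3$, $X_v=\{x_1+x_2+x_3=0\}$;\\
    \emph{sum:} $q(x)=x_1+\dots+x_m$; & \emph{quotient:} $m=3$, $X_v=\RR^3/\RR(1,1,1)$.
  \end{tabular}
\end{center}
Indeed, a zero coefficient in the vector or linear form concerned would decompose $X$. The two cases on the right belong to
the highest root of~$E_8$.

\begin{LEM}\label{lem.anchors}
  In this situation the following hold.
  \begin{enumerate}[(i)]
    \item If $\Ext(Y_i,\one)\ne0$, then $Y_i$ is anchored. If $\Ext(\one,Y_i)\ne0$, then $Y_i$ is coanchored.
    \item In the diagonal case with $\Ext(\one,X)=0$, at most one $Y_i$ is not anchored. In the sum case with $\Ext(X,\one)=0$,
      at most one $Y_i$ is not coanchored.
    \item In the plane and quotient cases put $d=\langle\one,X'\rangle$. If $d\ge0$, then $\Ext(\one,X')=0$ and $\min(d,3)$ of the
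      $Y_i$ are anchored. If $d\le2$, then $\Ext(X',\one)=0$ and $\min(2-d,3)$ of the $Y_i$ are coanchored.
  \end{enumerate}
\end{LEM}
\begin{proof}
  (i) Suppose that $Y_i$ is neither anchored nor coanchored. Extend $Y_i\oplus\one$ from $Q-v$ to $Q$ by the diagonal or the sum.
  Every endomorphism of the result is diagonal at $u$, hence is one scalar at $u$ and $v$. A proper decomposition would therefore
  give a nonzero summand of $Y_i\oplus\one$ vanishing at $u$, contrary to the Krull--Schmidt theorem. So the result is
  indecomposable, and both Ext groups in (i) vanish by (R1) and (R2). Thus if one of them is nonzero, then $Y_i$ is anchored or
  coanchored, and (R3) tells us which.

  (ii) The values at $u$ of morphisms $\one\to X'$ form the span of the $\be_i$ with $Y_i$ anchored. If $\Ext(\one,X)=0$, the map
  in (R1) attains every element supported on the arrow at $v$. Hence this span and the diagonal together span $\RR^m$.
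  The second statement follows by passing to dual representations of the opposite quiver.

  (iii) By (R1) and (R2), $X'$ is generic. So its maps toward the branch vertex are injective and its maps away from it are
  surjective. A morphism from $\one$ along the $j$th arm is thus determined by its value at the branch vertex. These values form
  a subspace $U_j\subseteq\RR^6$, whose codimension is the total change of dimension along the inward arrows of that arm.
  By (R1) the three codimensions add up to $6-d$. For the arm ending at $u$, evaluation $U_3\to X_u$ is onto.
  Moving the arms by independent generic elements of $GL_6(\RR)$ does not change the isomorphism class. So, if $d\ge0$, the space
  $\Hom(\one,X')=U_1\cap U_2\cap U_3$ has dimension $d$, and its image in $X_u$ has dimension $\min(d,3)$. This is the first
  statement. The second is dual, since $\langle\one,X'\rangle+\langle X',\one\rangle=3+2+3-6=2$.
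\end{proof}

\begin{THM}\label{thm.dynkin}
  Every representation $X$ of a Dynkin quiver is approximable. Hence, for every representation $Y$, the polynomial equivariant
  families $X\to Y$ are dense in the continuous ones.
\end{THM}
\begin{proof}
  By Lemma~\ref{lem.sums} we may take $X$ indecomposable. We use induction on the number of vertices. At the same time we prove
  that, at the chosen leaf $v$ (any vertex in type $A$) and when $\dim X_v=1$:
  \begin{enumerate}[(a)]
    \item if $\Ext(\one,X)=0$, then some $\calT_k$ has an admissible lifting to $X$;
    \item if $\Ext(X,\one)=0$, then $\calT_1$ has a lifting to $X$;
    \item if both groups vanish, then $\calT_1$ has an admissible lifting to $X$.
  \end{enumerate}
  By (R3), at least one of the groups vanishes. Example~\ref{ex.thin} covers type $A$ and the simple representations.
  If $X_v=0$, induction and Lemma~\ref{lem.sums} apply. So we are in one of the four cases above. The induction hypothesis holds for
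  the $Y_i$, and $X'$ is approximable. By (R1), the vanishing of either Ext group for $X$ implies the same for each $Y_i$.
  We use Lemma~\ref{lem.lift} without further mention.

  \bigskip

  Claim~1. If $\dim X_v=1$ and $\Ext(\one,X)=0$, then (a) holds and $X$ is approximable.

  Proof. Some $\calT_k$ has admissible liftings to all $Y_i$. In the sum case apply Lemma~\ref{lem.transfer} with all
  $\calB_i=\calT_k$. Each $H_\bb$ is $C_0$, or $\Pi_l$ with $l\le mk$. So $\calB'\supseteq\calT_{mk}$.

  In the diagonal case take $\calB_i=\calA_k$ for the anchored $Y_i$. By Lemma~\ref{lem.anchors} and (c), at most one $Y_i$ remains,
  and $\calB_i=\calT_1$ has an admissible lifting to it. Each $F_\ba$ is the closure of a tensor product of spaces $\Pi_l$ with
  $1\le l\le k$, copies of $C(\RR)$, and at most one $C_0$. If $C_0$ occurs in position $i$, then $H_\ba=C_0$, with section
  $g\mapsto g(x_i)-g(0)$. Otherwise, if $C(\RR)$ occurs in position $i$, then $H_\ba=C(\RR)$, with section $g\mapsto g(x_i)$.
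  In the remaining case $H_\ba=\Pi_l$ with $l\le m(k-1)+1$, and interpolation followed by a linear right inverse of $\iota^*$ is a
  section. All these sections are admissible, and $\calB'\supseteq\calT_{m(k-1)+1}$.
  In both cases Lemma~\ref{lem.transfer} gives the claim.~$\dashv$

  \bigskip

  Claim~2. Statements (b) and (c) hold.

  Proof. Now $\calT_1$ has liftings to all $Y_i$, and in (c) they are admissible. In the sum case,
  Lemma~\ref{lem.anchors}(ii) lets us take $\calB=\calC\boxtimes\dots\boxtimes\calC\boxtimes\calT_1$ after renumbering.
  Each $H_\bb$ is $C_0$, $0$ or $\Pi_1$, so Lemma~\ref{lem.transfer} gives (b) and (c).

  In the diagonal case, (c) is the case $k=1$ of Claim~1. For (b) take all $\calB_i=\calT_1$. Then $H_{\mathbf 0}=\Pi_1$, with
  section $g\mapsto g(0)$. For $\ba\ne\mathbf 0$ we have $H_\ba=C_0$, with section $g\mapsto g(\mu(x))-g(0)$, where $\mu(x)$ is the point
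  nearest to $0$ in the convex hull of $\{x_i:a_i=1\}$.~$\dashv$

  \bigskip

  The last section need not be admissible, so approximability requires a separate argument.

  \bigskip

  Claim~3. $X$ is approximable if $\dim X_v=1$ and $\Ext(X,\one)=0$, in the plane case with $d\le1$, and in the quotient case with $d\le0$.

  Proof. Let $A$ be the set of $i$ for which $Y_i$ is not coanchored. By Lemma~\ref{lem.anchors} and induction, $\calT_1$ has a
  lifting to each $Y_i$, admissible for $i\in A$. After renumbering, $1\notin A$ in the plane case, and $A\subseteq\{m\}$ in the sum
  and quotient cases. Put $\calB_i=\calT_1$ for $i\in A$ and $\calB_i=\calC$ otherwise.

  We first find enough realizable operators. Let $i\notin A$, and let $\xi:Y_i\to\one$ have $\xi_u=1$. Lift the operator
  $f\mapsto(f(1)-f(0))t$ to $Y_i$, follow it by a natural polynomial operator close to the identity, and take a homogeneous
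  component that is nonzero at $u$. After scaling, this realizes $f\mapsto(f(1)-f(0))t^N$ for some $N$. Dilations and multiplication by $\xi$ are natural,
  and $f\mapsto f(0)\xi^n$ realizes $f\mapsto f(0)t^n$. So $f\mapsto f(z)t^n$ is realizable on $Y_i$ whenever $z=0$ or $n\ge N$.
  Fix one $N\ge1$ that serves for all $i\notin A$.

  For $J\subseteq A$, let $P_J$ act as $1-p_0$ in the variables from $J$, as $p_0$ in those from $A\setminus J$, and as the identity
  in the others. Expanding into monomials and taking tensor products, we conclude that
  \begin{equation}\label{eq.rankone}
    f\mapsto(P_Jf)(z)\,g
  \end{equation}
  is realizable and lies in $\calB$, provided that the polynomial $g$ is independent of $x_i$ for $i\in A\setminus J$, is divisible
  by $x_i$ for $i\in J$, and is divisible by $x_i^N$ whenever $i\notin A$ and $z_i\ne0$. By Lemma~\ref{lem.step}, it suffices to find
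  compatible sums $B$ of such operators tending to $1$. Below, $G$ comes from Lemma~\ref{lem.nodal} with this $N$, and $\calH$ contains
  the coordinate hyperplanes.

  \emph{Diagonal and plane.} Choose $\calH$ so that $X_v$ is a flat, and choose $G$ to preserve the functions of $x_1$.
  For $J\subseteq A$, let $\tau_J$ be a linear self-map of $\RR^m$ which keeps the coordinates outside $A\setminus J$ and depends only on
  them. If at least $\dim X_v$ coordinates are kept, they determine the points of $X_v$, and we choose $\tau_J$ to fix $X_v$ pointwise. Put
  $$
    B=\sum_{J\subseteq A}\tau_J^*GP_J.
  $$
  The functional $f\mapsto(P_Jf)(z)$ is zero unless $z_i\ne0$ for all $i\in J$. So $B$ is a sum of operators \eqref{eq.rankone} with
  $g=g_z\circ\tau_J$. Since $\tau_J^*P_J=P_J$, we have $B\to1$ as $G\to1$. Moreover $\iota^*\tau_J^*GP_J=\iota^*GP_J$. This is clear when
  $\tau_J$ fixes $X_v$. Otherwise either no coordinate is kept and $GP_Jf$ is constant, or only $x_1$ is kept and $GP_Jf$ is a function
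  of $x_1$. Hence $\iota^*B=\iota^*G$, and $B$ is compatible because $G$ is.

  \emph{Sum and quotient.} Choose $G$ with $K_1=\ker q$ and, in the quotient case, $K_2=\{x_1=x_2\}$. If $A=\emptyset$, take $B=G$.
  If $A=\{m\}$, write $P=P_{\{m\}}$ and $P_\emptyset=\kappa^*$, where $\kappa$ sets $x_m$ to $0$. Define
  $$
    \lambda(x)=(0,\dots,0,x_1+\dots+x_m),\quad\text{respectively}\quad\lambda(x)=(0,x_2-x_1,x_3-x_1).
  $$
  Then $q\lambda=q$. Since $\kappa^*G=\kappa^*G\kappa^*$, we can put
  $$
    B=G-PG\kappa^*(1-\lambda^*)=\kappa^*G\kappa^*+PGP+PG\kappa^*\lambda^*.
  $$
  The first expression shows that $Bq^*=Gq^*$, so $B$ is compatible. It also shows that $B\to1$, as $P\kappa^*=0$.
  In the second expression the first two terms are sums of operators \eqref{eq.rankone}.

  It remains to consider the third term. If $f$ is independent of $x_m$, then $f\lambda\kappa$ is a constant, respectively a function of
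  $x_1-x_2$, and $PG$ kills it. So the third term sends $f$ to $\sum_zF(z)Pg_z$, where $F=(Pf)\circ\lambda\kappa$. In the sum case the
  first $m-1$ coordinates of $\lambda\kappa z$ vanish, so each summand has the form \eqref{eq.rankone}. In the quotient case we may
  replace $F(x)$ by $F(x)-F(x_1-x_2,0,0)$ without changing the sum. This difference vanishes on $x_2=0$. So only nodes with $z_2\ne0$
  contribute, and for these $x_2^Nx_3$ divides $Pg_z$. As $Pf$ is evaluated only at points with first coordinate $0$, we again have a sum
  of operators \eqref{eq.rankone}.~$\dashv$

  \bigskip

  Claim~4. $X$ is approximable in the plane and quotient cases with $d\ge3$.

  Proof. By Lemma~\ref{lem.anchors}(iii) and (a), some $\calB=\calA_k\boxtimes\calA_k\boxtimes\calA_k$ has an admissible lifting to $X'$.
  In the quotient case the operators of Lemma~\ref{lem.sphere} on $\RR^3$ lie in $\calB$ and are compatible, so Lemma~\ref{lem.step} applies.

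  In the plane case we use Lemma~\ref{lem.transfer}(i). If at least two of the $a_i$ equal $k$, then $H_\ba=C(X_v)$, and a section is
  obtained by expressing a function in two such coordinates. If only one does, say $a_3$, then $H_\ba$ consists of the functions that are
  polynomials of degree at most $a_1+a_2$ on the lines $x_3=\mathrm{const}$. Over the functions of $x_3$ this space has the basis
  $1,x_1,\dots,x_1^{a_1},x_1^{a_1}x_2,\dots,x_1^{a_1}x_2^{a_2}$, because on the plane these are polynomials in $x_1$ of successive degrees with
  leading coefficients $\pm1$. Interpolation in $x_1$, followed by expansion in this basis, is an admissible section. If no $a_i$ equals $k$,
  then $F_\ba$ and $H_\ba$ are finite-dimensional spaces of polynomials, and any section is admissible. For large $N$, the operators of
  Lemma~\ref{lem.sphere} on $X_v$ preserve all $H_\ba$.~$\dashv$

  \bigskip

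  Claim~5. $X$ is approximable in the plane case with $d=2$, and in the quotient case with $d\in\{1,2\}$.

  Proof. By Lemma~\ref{lem.anchors}(iii) and (c), $\calT_1$ has an admissible lifting to each $Y_i$, and we may assume that $Y_1,\dots,Y_d$
  are anchored. The plane $X_v$ contains three distinct lines $L_i$, given by $x_i=0$ in the plane case and spanned by $q\be_i$ in the
  quotient case. Let $R_i$ be the space of functions invariant under translation along $L_i$, and let $I_i$ be the ideal of $L_i$.

  In the plane case take $\calB=\calA_1\boxtimes\calA_1\boxtimes\calT_1$. The spaces $H_\ba$ are $R_1\cap R_2$, $R_1$, $R_2$, $C(X_v)$,
  $R_3\cap I_3$ and $I_3$. To get an admissible section, express a function in two coordinates and apply $\sum_{\bb\preceq\ba}p_\bb$. The two
  coordinates should include all $x_i$ with $a_i=1$, except that we use $x_1,x_3$ for $\ba=(1,1,1)$.

  In the quotient case take $\calB=\calA_1\boxtimes\calT_1\boxtimes\calT_1$, so that always $1\in J$. If $J=\{1\}$, then $H_\bb$ is $I_1$ or
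  $I_1+(R_1\cap R_2)$. If $|J|\ge2$, then $H_\bb$ is the closure of the sum of the $R_i$ with $c_i=1$. Indeed, on binary forms of degree $n$,
  the kernel of a product of $l$ derivatives in distinct directions has dimension $\min(l,n+1)$, so it is spanned by the $n$th powers of the
  corresponding linear forms.

  By Lemma~\ref{lem.transfer}, it now suffices to approximate the identity by polynomial operators preserving $R_1,R_2,R_3$ and one given $I_j$.
  Choose coordinates $(x,y)$ in which $L_j$ and a second line are the axes and the third line is $x+y=0$. Formula \eqref{eq.out}, applied to
  $\calT_1\boxtimes\calT_1$ and the map $x+y$, with polynomial $B_0$ and $B'\in\calT_2$ tending to $1$, provides such operators.~$\dashv$

  \bigskip

  Claims 1 and 3 cover the diagonal and sum cases, and Claims 3--5 cover the plane and quotient cases for every $d$. This completes the induction.
\end{proof}

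\section{The Universal Approximation Theorem for Relative Left Inverses}
\label{sec.UAT}

For a continuous $\rho:\RR^k\to\RR^k$, let $\VNN^\rho$ be the class of maps $L\circ(\rho\times\dots\times\rho)\circ P$ with $P$ affine and
$L$ linear. These are the shallow vector neural networks of \cite{Masulovic}, with the biases made explicit. Biases are already needed in the
classical theorem \cite[Theorem~3.1]{Pinkus}, which says that for a non-polynomial continuous $\sigma$ the functions $\sigma(at+b)$ span a
dense subspace of $C(\RR)$. Since $E(\sigma)$ acts coordinatewise, $\VNN^{E(\sigma)}$ is the class of ordinary shallow networks with
activation $\sigma$. We also use the locally Lipschitz vector activation
$$
  \rho_0(s,t)=\big(\max(s,0)^{1+|t|},\,t\big).
$$
The class $\VNN^{\rho_0}$ contains all polynomial maps. Indeed, polynomials are spanned by constants and powers of linear forms,
$s^n=\max(s,0)^n+(-1)^n\max(-s,0)^n$, and a bias can supply $t=n-1$.

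\begin{DEF}
  Let $\Gamma$ be a finite graph without loops, possibly with multiple edges. A class $\mathcal N$ of maps is \emph{$\Gamma$-universal} if the
  following holds for every finite monoid $M$, every pattern $D$ in $M$ whose shape has underlying graph $\Gamma$, and all $M$-modules $V,W$
  such that $W$ has a left $D$-inverse. For each continuous equivariant $\phi:V\to W$, each compact $K\subseteq V$ and each $\varepsilon>0$,
  some equivariant $\ell:V\to W$ in $\mathcal N$ satisfies $\|\phi(x)-\ell(x)\|<\varepsilon$ on $K$.
\end{DEF}

By Proposition~\ref{prop.functor} and Example~\ref{ex.point}, Theorem~4.6 of \cite{Masulovic} is the case $\Gamma=A_1$ of part (1) below.

\begin{THM}\label{thm.main}
  Let $\Gamma$ be a finite graph without loops.
  \begin{enumerate}[(1)]
    \item $\VNN^{E(\sigma)}$ is $\Gamma$-universal for every non-polynomial continuous $\sigma$ if and only if every component of $\Gamma$ has
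      type $A$.
    \item The following are equivalent:
      \begin{enumerate}[(i)]
        \item every component of $\Gamma$ has type $A_n$, $D_n$, $E_6$, $E_7$ or $E_8$;
        \item the polynomial maps are $\Gamma$-universal;
        \item $\VNN^{\rho_0}$ is $\Gamma$-universal;
        \item the locally Lipschitz maps are $\Gamma$-universal.
      \end{enumerate}
  \end{enumerate}
\end{THM}
\begin{proof}
  The operator $\Phi$ of Lemma~\ref{lem.sym} is a finite sum of compositions with linear maps. So it is continuous, and it preserves both
  polynomials and shallow networks. For the positive statements it therefore suffices to approximate equivariant families $X\to Y$ over each
  component of the shape. Theorem~\ref{thm.dynkin} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii)$\Rightarrow$(iv) follow from the
  inclusions between the classes.

  \bigskip

  Claim~1. In type $A$, equivariant families of shallow $\sigma$-networks are dense.

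  Proof. The input $X$ is a sum of thin representations. Finite linear combinations of functions $e^{\xi(x)}$, with $\xi$ linear, are dense by the
  Stone--Weierstrass theorem, and they are closed under products and linear substitutions. Replacing the $g_z$ in $G$ by nearby combinations of this
  kind, we see that Example~\ref{ex.thin} and Lemma~\ref{lem.sums} hold with them in place of polynomials. So equivariant families of the form
  $f_i(x)=\sum_\xi w_{i,\xi}e^{\xi(x)}$ are dense. Exponentials of distinct linear forms are linearly independent, so equivariance means that
  $$
    \sum_{\xi X_a=\eta}w_{j,\xi}=Y_aw_{i,\eta}\qquad\text{for all }a:i\to j\text{ and all linear forms }\eta\text{ on }X_i.
  $$
  Hence $\sum_\xi w_{i,\xi}\,g(\xi(x))$ is an equivariant family for every continuous $g:\RR\to\RR$. Take for $g$ a shallow $\sigma$-network
  close to $\exp$ on a sufficiently large interval.~$\dashv$

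  \bigskip

  For the negative statements we use the monoids of Example~\ref{ex.paths}, where left $D$-inverses always exist. It suffices to give
  counterexamples, vanishing at $0$, on a subgraph of $\Gamma$. Indeed, an acyclic orientation of a subgraph extends to $\Gamma$, and we can put
  zero spaces and zero maps elsewhere.

  \bigskip

  Claim~2. (iv) implies (i).

  Proof. If (i) fails, then $\Gamma$ contains an extended Dynkin diagram. On each of these we define representations $X^\lambda$ with a real
  parameter $\lambda$. On $\widetilde A_n$, oriented acyclically, all spaces are $\RR$, one arrow is multiplication by $\lambda$, and the others are
  identities. For the remaining diagrams the table gives the central space and the arms, read outward and separated by semicolons. A list of
  indices denotes the outward projection onto those coordinates. Equations in brackets denote the inward inclusion of the subspace they define.
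  In $\widetilde D_n$ all inner vertices carry the central space and are joined by identities.
  $$
    \begin{array}{lll}
      \widetilde D_n & \RR^2 & 1;\quad 2;\quad [x_1=x_2];\quad [x_1=\lambda x_2]\\[2pt]
      \widetilde E_6 & \RR^3 & 12,\ 1;\quad [x_1=x_3],\ [x_1=x_2];\quad 23,\ [x_2=\lambda x_3]\\[2pt]
      \widetilde E_7 & \RR^4 & [x_1=x_3,\,x_2=x_4];\quad 123,\ 12,\ [x_1=x_2];\\
                     &       & 234,\ 34,\ [x_3=\lambda x_4]\\[2pt]
      \widetilde E_8 & \RR^6 & 123;\quad [x_2=x_5,\,x_3=x_6],\ [x_1=x_3,\,x_2=x_4];\\
                     &       & 12456,\ 1456,\ 456,\ [x_4=x_6],\ [x_6=\lambda x_5]
    \end{array}
  $$
  Applying $t\mapsto\sqrt{|t|}$ in every coordinate gives an equivariant family $X^4\to X^2$.

  Now take any equivariant family $X^4\to X^2$, and let $f^1,f^2,\dots$ be the coordinates of its central map (of any of its maps, for
  $\widetilde A_n$). We show that $f^1=g(x_1)$ with $g(4t)=2g(t)$. This is immediate for $\widetilde A_n$ and $\widetilde D_n$.

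  For $\widetilde E_6$, the projections give the dependencies $f^1(x_1)$, $f^2(x_2)$, $f^3(x_2,x_3)$. The second arm then gives $f^i=g(x_i)$ for
  one function $g$. For $\widetilde E_7$, the projections give $f^1(x_1,x_2)$, $f^2(x_2)$, $f^3(x_3)$, $f^4(x_3,x_4)$. The first arm gives
  $f^1=f^3(x_1)$ and $f^4=f^2(x_4)$, and $[x_1=x_2]$ shows that $f^2$ and $f^3$ are the same function $g$.

  For $\widetilde E_8$, the projections give $f^1=g(x_1)$, $f^2(x_1,x_2)$ and $f^3(x_1,x_2,x_3)$, while $f^4,f^5,f^6$ depend on $(x_4,x_5,x_6)$.
  The first inclusion in the second arm shows that $f^2=h(x_2)$ and $f^5=h(x_5)$ for some $h$, and that $f^3=k(x_2,x_3)$ and $f^6=k(x_5,x_6)$
  for some $k$. The next inclusion gives $k(s,t)=g(t)$ and $f^4(s,s,t)=h(s)$. The inclusion $[x_4=x_6]$ gives $f^4(t,s,t)=g(t)$. Setting $s=t$
  yields $h=g$.

  In each case the inclusion involving $\lambda$ now gives $g(4t)=2g(t)$, and in particular $g(0)=0$. If $g$ is locally Lipschitz, then
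  $g(1)=2^ng(4^{-n})\to0$. So at a point with $x_1=1$, every locally Lipschitz equivariant family has first coordinate $0$, whereas our
  continuous family has first coordinate~$1$.~$\dashv$

  \bigskip

  Claim~3. If some component of $\Gamma$ is not of type $A$, then $\VNN^{E(\tanh)}$ is not $\Gamma$-universal.

  Proof. By Claim~2 we may assume that $\Gamma$ contains $D_4$. Let $X$ have $\RR^2$ at the center and the three outward maps $x$, $y$, $x+y$.
  The leaf components of an equivariant family $X\to X$ satisfy $f_1(x)+f_2(y)=f_3(x+y)$. If they vanish at $0$, they are one and the same additive
  function. If they are also bounded, they are zero. So the identity cannot be approximated.~$\dashv$
\end{proof}

We close with a remark on the scope of the theorem. For the path monoids of Dynkin quivers (Example~\ref{ex.paths}) and for finite monoids
with one generator (Example~\ref{ex.cyclic}), no hypothesis on the output representation remains. Part (2) applies to every class between the
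polynomial and the locally Lipschitz maps, for instance to deep networks with the scalar activation $\max(s,0)^2$. As in \cite{Masulovic},
equivariance is required of the function computed, not of each layer. Finally, the negative statements exhibit one bad orientation of each
excluded graph. We do not determine which other orientations of those graphs admit universal approximation.

\end{document}
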